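# A Short Analysis of Streaming Algorithms for Detecting Superspreaders

Claude

*Autonomous unpublished manuscript*

## Abstract

A network monitor often needs to find the sources that contact many distinct destinations, without keeping state for every source. Venkataraman, Song, Gibbons and Blum gave two sampling algorithms for finding these *superspreaders*. Their analysis uses several Chernoff bounds, chosen according to the size of the gap that the algorithm must detect.

We give a shorter, self-contained proof of their guarantee for one-level filtering, with the original constants and under the original assumptions: fully random hashing and a sampling rate of at most 1. The proof identifies a single interval of correct thresholds, which contains all of the published choices. Its only probabilistic tool is Markov's inequality. Adding Bernoulli's inequality proves their two-level theorem as well, with two misprints corrected and with the superspreader threshold and the number of tables taken to be integers.

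## 1 Introduction

A host that scans a network may send little traffic and still reach a great many addresses. To detect it, a monitor must count distinct destinations, and on a fast link it cannot afford to record every connection. Venkataraman, Song, Gibbons and Blum [10] showed that a small hash-based sample suffices.

Their basic result, Theorem B.1 of [10], concerns *one-level filtering*. This algorithm separates sources with more than $k$ destinations from sources with at most $k/b$, with error at most $\delta$ per source. On $N$ packets its expected space is

$$O\!\left(\frac Nk\Big(1+\frac1{(b-1)^2}\Big)\ln\frac1\delta\right)$$

words. Their Theorem C.1 gives an accuracy guarantee for a second algorithm, *two-level filtering*.

The constants in these theorems determine the sampling rates, and hence the memory used. A proof that enlarges them proves a weaker theorem. We simplify the analysis while keeping the constants. Our contributions are as follows.

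- We prove the one-level theorem for every $b>1$, whenever the sampling rate is at most 1, with one estimate for each kind of error. No concentration bound is quoted, and there are no deviation parameters to solve for. The three ranges of $b$ in [10] enter only at the end, when we substitute the three-part definition of the parameters into one condition.
- We prove the two-level theorem for the algorithm itself, for integer $k$ and an integer number of tables, at most $k$. The proof in [10] treats a variant and leaves the transfer to martingale bounds. A one-step recurrence replaces both. The printed statement has two misprints, which we correct to agree with the proof in [10]. Appendix D shows that correction is necessary.

Section 2 gives the problem and earlier work, Section 3 describes the algorithms and summarizes the analysis, and Section 4 concludes. Appendices A and B contain the entire one-level proof, and Appendix C contains the two-level proof.

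## 2 Problem Definition and Previous Approaches

### 2.1 Problem Definition

The input is a stream of $N$ source-destination pairs $(s,d)$, possibly with repetitions. A source is a *$k$-superspreader* if it occurs with more than $k$ distinct destinations. Fix $b>1$ and $0<\delta<1$. We call an algorithm *accurate* if both of the following hold.

- *False negatives:* each $k$-superspreader is missed with probability at most $\delta$.
- *False positives:* each source with at most $k/b$ distinct destinations is reported with probability at most $\delta$.

As in [10], hash functions assign independent uniform values in $[0,1)$ to distinct inputs, and the stream does not depend on these values. We write $L=\ln(1/\delta)$ and $L'=\ln(2/\delta)$.

### 2.2 Related Work and Previous Approaches

We use the exponential moment method of Bernstein and Chernoff; see [5, 9] for expositions. The tail estimates below are standard in substance. What we add is the single condition that accounts for all the one-level parameters, and a direct treatment of the two-level algorithm.

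**Previous Approaches:** There are three natural routes to the guarantees.

- *Approach 1:* The original one-level proof [10] is the closest earlier work, and the only proof we know with these constants. It quotes three Chernoff bounds. In each of three ranges of $b$, it selects two of them, makes their thresholds agree, solves for the sampling rate, and checks that the bounds apply.
- *Approach 2:* One could try to avoid the cases with a familiar bound valid for all deviations, such as Bernstein's $\exp(-a^2/(2\mu+2a/3))$ for a deviation $a$ above the mean $\mu$. This does not recover the theorem. At $b=10$ the published parameters have $\mu=L$ and $a=(e-1)L$, which gives only about $\delta^{0.94}$. We use instead the estimate $e^\lambda\le1+\lambda+(e-2)\lambda^2$, with $\lambda$ capped at 1. This device appears in Beygelzimer et al. [2, Theorem 1], following Freedman [4].
- *Approach 3:* The two-level algorithm counts occupied tables. Such counts can be handled with martingales [7], as [10] suggests, or with negative dependence [3, 6]. The moment bound in our Lemma C.2 is a known consequence of negative dependence. We prove it directly, so neither theory is needed. Our division of a superspreader's pairs into an early and a late part comes from [10].

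**Other Related Work:** Locher [8] and Afek et al. [1] give other algorithms for finding keys with many distinct partners, using memory of fixed size. Their guarantees concern different data structures.

## 3 Algorithms for Finding Superspreaders

Both algorithms in this section are from [10].

### 3.1 One-level Filtering Algorithm

Suppose each distinct pair is kept with probability $c_1/k$. On average, a superspreader then keeps more than $c_1$ pairs, and a source with at most $k/b$ destinations keeps at most $c_1/b$. A threshold far enough from both means will separate them.

**Algorithm Description:** Store every distinct pair with $h_1(s,d)<c_1/k$. Report each source that has more than $r$ stored pairs. Table 1 gives the published parameters.

| Range | $c_1/L$ | $r$ |
|---|---|---|
| $1<b\le3$ | $(\sqrt{3b}+b\sqrt2)^2/(b-1)^2$ | $c_1/b+\sqrt{3c_1L/b}$ |
| $3<b<2e^2$ | $\max\{b,\ 2/(1-e/b)^2\}$ | $ec_1/b$ |
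| $b\ge2e^2$ | $8$ | $c_1/2$ |

*Table 1. The one-level parameters of [10, Figure 2].*

We assume $c_1\le k$, as the proof in [10] does when it treats $c_1/k$ as a probability. If $c_1>k$, exact counting already fits in $O(c_1N/k)$ words.

**Analysis:** The algorithm is accurate whenever

$$M+(e-1)\sqrt{ML}\ \le\ r\ \le\ c_1-\sqrt{2c_1L},\qquad\text{where } M=\max\{c_1/b,\ L\}. \tag{1}$$

Every row of Table 1 satisfies (1). The constant $e-1$ is what makes one condition enough: it is just below the $\sqrt3$ of the first row, and it matches the ratio $e$ of the second row exactly. Appendix B has the statement and proof.

**Example:** For $k=1000$, $b=2$ and $\delta=0.05$, Table 1 gives $c_1\approx83.45$. Condition (1) is then approximately $60.94\le r\le61.09$, and the published threshold is the right endpoint.

### 3.2 Two-level Filtering Algorithm

This algorithm stores nothing about a source until a first filter admits it. Later pairs from that source place it in random tables, and the number of these tables indicates how many destinations it has.

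**Algorithm Description:** The parameters are a rate $r_1$, a positive integer $\gamma\le k$, the rate $r_2=\gamma/k$, and a threshold $\omega$. There are $\gamma$ second-level tables. A pair with $h_2(s,d)<r_2$ *points to* table $\lfloor k\,h_2(s,d)\rfloor$. Other pairs point to no table. When $(s,d)$ arrives:

1. If $s$ is already admitted and the pair points to a table, insert $s$ in that table.
2. If $h_1(s,d)<r_1$, admit $s$.

Report each source that lies in more than $\omega$ tables.

**Analysis:** A pair points to any given table with probability $1/k$. The number of tables pointed to is not binomial, but it obeys the same moment bound as a binomial variable with the same mean. That bound is all the one-level proof uses, so the same estimates apply. Appendix C gives the details.

## 4 Conclusion

The three one-level parameter choices of [10] are instances of the single condition (1), whose two sides come from two substitutions in Markov's inequality. The same calculation handles two-level filtering, once Bernoulli's inequality has accounted for collisions between pairs.

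## A Analysis Background

If $X$ is binomial with $m$ trials and success probability $q$, then $\mathbf E\,e^{\lambda X}=(1+q(e^\lambda-1))^m$. Hence, with $\mu=mq$,

$$\mathbf E\,e^{\lambda X}\le\exp\big(\mu(e^\lambda-1)\big)\qquad\text{for all real }\lambda. \tag{2}$$

For any $X$ satisfying (2), Markov's inequality gives

$$\Pr[\lambda X\ge\lambda x]\le\exp\big(\mu(e^\lambda-1)-\lambda x\big). \tag{3}$$

**Lemma A.1.** *Let $X$ satisfy (2), and let $L>0$.*

*(a) If $0<c\le\mu$, then $\Pr[X\le c-\sqrt{2cL}\,]\le e^{-L}$.*

*(b) If $M\ge\max\{\mu,L\}$, then $\Pr[X\ge M+(e-1)\sqrt{ML}\,]\le e^{-L}$.*

*Proof.* In each part, apply (3) with $x$ equal to the stated threshold.

(a) Take $\lambda=-\sqrt{2L/c}$. Since $\lambda<0$, Taylor's theorem gives $e^\lambda-1\le\lambda+\lambda^2/2$. Thus

$$\mu(e^\lambda-1)\le c(e^\lambda-1)\le c\lambda+L=\lambda x-L.$$

(b) Take $\lambda=\sqrt{L/M}\le1$. Replacing $\lambda^j$ by $\lambda^2$ for $j\ge2$ in the exponential series gives $e^\lambda-1\le\lambda+(e-2)\lambda^2$. Thus

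$$\mu(e^\lambda-1)\le M(e^\lambda-1)\le M\lambda+(e-2)L=\lambda x-L.\qquad\square$$

## B Proof for Theorem B.1

**Theorem B.1.** *Let $b>1$, $0<\delta<1$ and $0<c_1\le k$. One-level filtering is accurate whenever (1) holds. In particular, it is accurate with the parameters of Table 1.*

**Overhead Analysis:** There are at most $N$ distinct pairs, so the expected number stored is at most $c_1N/k$. Hash tables for these pairs and for the counts of their sources use $O(c_1N/k)$ expected words and constant expected time per packet. In Table 1, $c_1/L$ is $O((b-1)^{-2})$ in the first row and bounded in the others. This gives the space bound of Section 1.

*Proof.* For a source with $m$ distinct destinations, the number $X$ of stored pairs is binomial with mean $\mu=mc_1/k$. Assume (1).

*False negatives.* If $m\ge k$, then $\mu\ge c_1$, so Lemma A.1(a) gives $\Pr[X\le r]\le\delta$.

*False positives.* If $m\le k/b$, then $\mu\le M$, so Lemma A.1(b) gives $\Pr[X\ge r]\le\delta$.

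It remains to substitute Table 1. With $C=c_1/L$, $R=r/L$ and $V=\max\{C/b,1\}$, condition (1) reads

$$V+(e-1)\sqrt V\ \le\ R\ \le\ C-\sqrt{2C}.$$

- *Row 1.* Here $\sqrt{C/b}=(\sqrt3+\sqrt{2b})/(b-1)>1$, so $V=C/b$. Multiplying $(b-1)\sqrt C=\sqrt{3b}+b\sqrt2$ by $\sqrt C/b$ gives $C-\sqrt{2C}=V+\sqrt{3V}=R$. Finally, $\sqrt3>e-1$.
- *Row 2.* Here $V=C/b\ge1$, so $R=eV\ge V+(e-1)\sqrt V$. Also $C-R=C(1-e/b)\ge\sqrt{2C}$, since $C\ge2/(1-e/b)^2$.
- *Row 3.* Here $V=1$, $R=4$ and $C=8$, so the condition is $e\le4\le4$. $\square$

## C Two-level Filtering Algorithm: Analysis

Write $p(x)=1-(1-1/k)^x$, an increasing function of $x$.

**Theorem C.1.** *Let $k>b>1$ with $k$ an integer, and let $0<\delta<1$. Put*

$$z=\max\Big\{\frac{2b}{b-1},\,5\Big\},\qquad r_1=\frac{zL'}k,\qquad \alpha=1-e^{-(z-1)/z},\qquad\beta=1-e^{-2/b}.$$

*Suppose that a positive integer $\gamma=r_2k\le k$ and numbers $0<\epsilon_1<1$ and $\epsilon_2>0$ satisfy $(1-\epsilon_1)\alpha=(1+\epsilon_2)\beta$ and*

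$$\alpha\gamma\,\epsilon_1^2\ge2L',\qquad \beta\gamma\big((1+\epsilon_2)\ln(1+\epsilon_2)-\epsilon_2\big)\ge L. \tag{4}$$

*Then two-level filtering with $\omega=(1-\epsilon_1)\alpha\gamma$ is accurate. The same holds with $\alpha,\beta$ replaced by any positive numbers such that*

$$\alpha\le p(k-k/z),\qquad\beta\ge p(k/b). \tag{5}$$

The inequalities (4) are the two constraints on $r_2$ in [10], where the least feasible rate is chosen. Increasing $\gamma$ preserves (4), so that choice is covered after $r_2k$ is rounded up to a whole number of tables.

**Overhead Analysis:** A distinct pair creates at most one entry at each level, and only if its hash is below that level's rate. The expected number of entries is therefore at most $(r_1+r_2)N$.

**Lemma C.2.** *The number $S_n$ of tables pointed to by $n$ given distinct pairs satisfies (2) with $\mu=\gamma p(n)$.*

*Proof.* Reveal the pairs one at a time. If $U$ tables have not yet been pointed to, the next pair reduces this number by one with probability $U/k$. Call the new number $U'$. For $u>0$, Bernoulli's inequality gives

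$$\mathbf E[u^{U'}\mid U]=u^U\Big(1+U\,\frac{1/u-1}k\Big)\le u^U\Big(1+\frac{1/u-1}k\Big)^U=\Big(u+\frac{1-u}k\Big)^U.$$

The map $u\mapsto u+(1-u)/k$ keeps $u$ positive and multiplies $1-u$ by $1-1/k$. Initially $U=\gamma$, so $n$ applications give

$$\mathbf E\,u^{\gamma-S_n}\le\big(u+(1-u)p(n)\big)^\gamma.$$

Divide by $u^\gamma$ and put $u=e^{-\lambda}$. Then $\mathbf E\,e^{\lambda S_n}\le(1+p(n)(e^\lambda-1))^\gamma$, which implies (2). $\square$

*Proof of Theorem C.1.* Since $k\ge2$, we have $e^{-2/k}\le1-1/k\le e^{-1/k}$. Hence the displayed $\alpha$ and $\beta$ satisfy (5), and it is enough to assume (5).

*False negatives.* List a superspreader's distinct pairs in order of first arrival. The first $\lceil k/z\rceil$ all fail to admit it with probability at most $e^{-r_1k/z}=\delta/2$. It has at least $k+1$ pairs, so $n\ge k-k/z$ remain. If it has been admitted, it enters all $S_n$ tables to which these remaining pairs point.

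Put $c=\alpha\gamma\le\gamma p(n)$. By (4), $\omega=c-\epsilon_1c\le c-\sqrt{2cL'}$. Lemmas C.2 and A.1(a) give $\Pr[S_n\le\omega]\le\delta/2$. The total error is at most $\delta$.

*False positives.* A source with $m\le k/b$ distinct pairs can enter only the $S_m$ tables to which they point, and $p(m)\le\beta$. Apply Lemma C.2 and (3) with $e^\lambda=1+\epsilon_2$ and $x=\omega=(1+\epsilon_2)\beta\gamma$. By (4),

$$\Pr[S_m\ge\omega]\le\exp\big(\beta\gamma\epsilon_2-\omega\ln(1+\epsilon_2)\big)\le\delta.\qquad\square$$

**Smaller Gaps:** The hypotheses force $\alpha>\beta$, which for the published values means $b>5/2$. Taking equality in (5) removes this restriction. Indeed, $p'(x)\ge1/(4k)$ on $[0,k]$, so

$$\beta\ge\frac1{4b},\qquad \alpha-\beta\ge\frac14\Big(1-\frac1z-\frac1b\Big)\ge\frac{b-1}{8b}.$$

Choose $\epsilon_1=(\alpha-\beta)/(2\alpha)$ and $\epsilon_2=(\alpha-\beta)/(2\beta)$. Then $\alpha,\beta,\epsilon_1,\epsilon_2$ all have positive lower bounds depending only on $b$. For every fixed $b>1$, condition (4) therefore holds with some $\gamma=O(L')$. Provided $k\ge\gamma$, the algorithm is accurate and stores $O(NL'/k)$ entries in expectation.

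## D The Printed Two-level Theorem

This appendix explains how Theorem C.1 differs from the text of [10]. The proofs above do not depend on it.

**The misprints.** The printed statement has $1-1/e^{-(z-1)/z}$ in the relation between $\epsilon_1$ and $\epsilon_2$, and $1-1/e$ in the formula for $\omega$. The proof in [10] uses $\alpha$ in both places, as we do. The first printed expression is negative, which makes the constraints unsatisfiable.

Correcting only the first would leave a false statement. Fix $\delta<1/2$, let $b$ decrease to $5/2$, and take $k\ge\gamma$. Then $z=5$, $\epsilon_1\to0$ and $\gamma\to\infty$, so the printed threshold is $(1-e^{-1}-o(1))\gamma$. Consider a source that sends $k+1$ distinct pairs, once each. With probability $\sqrt{\delta/2}+o(1)$, its first $\lfloor k/10\rfloor$ pairs do not admit it. By Lemmas C.2 and A.1(b), the others point to at most $(1-e^{-0.9}+o(1))\gamma$ tables with probability $1-o(1)$. So the source is missed with probability at least $\sqrt{\delta/2}-o(1)$, which eventually exceeds $\delta$.

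**The variant.** The proof in [10] considers a variant in which a pair that passes the $h_2$ test enters each table independently with probability $1/\gamma$. It then treats the tables as independent. If each table had its own $h_2$ test, $S_n$ would be binomial and our proof would apply unchanged. With the shared test the tables are dependent, and the published parameters can fail.

To see this, take $\delta=e^{-n^2}$, $b=e^{2n}$ and $k\ge10b$, with $n$ a large integer. The first constraint in (4) says $\omega\le\alpha\gamma-\sqrt{2\alpha\gamma L'}$. Equality with $\omega=n$ gives $\gamma=\Theta(n^2)$. This choice also satisfies the second constraint, whose left side is $2n^2-O(n\ln n)$. The least feasible $\gamma$ is no larger, so after rounding it has $\omega\le n+1$. It also has $\gamma\ge2n^2$, by (4).

Now take a source with $\lceil k/b\rceil-1$ distinct pairs. With probability $\Omega(b^{-2})$, it is admitted during the first half of them, and a pair in the second half passes the $h_2$ test. That one pair enters $j=n+2$ tables with probability

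$$\binom\gamma j\gamma^{-j}(1-1/\gamma)^{\gamma-j}\ge j^{-j}/e.$$

The variant thus reports the source with probability at least $e^{-O(n\ln n)}$, which exceeds $\delta$. The algorithm of Section 3.2, to which the theorem refers, lets each pair enter at most one table and is accurate by Theorem C.1.
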